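# Linear convergence of a corrected cubic regularization algorithm at degenerate minimizers of convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a polynomial of degree at most $d$ ($d\ge4$ fixed and even) subject to linear equality constraints with $n$ degrees of freedom. The polynomial is convex on the feasible set, its minimizer is unique, and a lower bound is known. The reduced Hessian may be singular at the solution. We propose a cubic regularization algorithm with repeated corrections, whose norm is built from Gaussian means of the Hessian computed from the coefficients. In exact arithmetic, after a start-up of logarithmic length, it reduces the initial bound on the optimality gap by a factor $\varepsilon$ with $O(n^{\frac25(1-2/d)}\log(1/\varepsilon))$ matrix factorizations. The constant depends only on $d$. For quartics the exponent is $1/5$, which to our knowledge was available only under an $\ell_4$ structure. If only derivative evaluations are allowed and a large enough initial norm is given, a randomized variant needs $\tilde O(n^{1/5})$ evaluations for quartics and $\tilde O(n^{1-2/d})$ in general. Deterministic second order methods need $\Omega(n)$ evaluations on quartics when $\varepsilon=n^{-3}$.

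**Keywords.** Convex polynomial; Cubic regularization; Degenerate minimizer; Iteration complexity; Linear equality constraints.

**2020 MSC.** 65K05, 90C23, 90C25, 90C60.

## 1. Introduction

Cubic regularization [1, 2] has been extended to equality constrained optimization in [3–5]. The algorithm of Gao [3] solves a reduced cubic subproblem, adds a second order correction, and uses a line search filter to limit the number of subproblem solves. One of its stated advantages is that the reduced Hessian need only be positive semidefinite. Its fast local convergence, however, requires positive definiteness at the solution. Consider minimizing $x_1^4$ subject to $x_2=0$. With the regularization parameter bounded away from zero, the steps from feasible points have length $O(|x_1|^{3/2})$, so convergence is not even linear. This leads to our question: how many subproblems does a digit of accuracy cost when the reduced Hessian is only known to be semidefinite?

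Most existing answers restrict the degeneracy or depend on a condition number. Quadratic convergence holds under an error bound [6, 7], and linear convergence under uniform convexity matched to the smoothness of the Hessian [8]. Endgames for singular roots [9, 10] give asymptotic, problem-dependent guarantees. For convex quartics, Nesterov [11] obtains linear convergence, either with the full quartic form in the subproblem or at a rate governed by the conditioning of that form.

Condition-free rates with a sublinear number of linear solves are known for special polynomials. Bullins [12] obtains the exponent $1/5$, in the number of rows of $B$, when the quartic part is $\|Bx\|_4^4$. Jambulapati, Liu and Sidford [13] obtain $\tilde O(n^{(d-2)/(3d-2)})$ solves for $\ell_d$ regression. General convex polynomials can be minimized in polynomial time by the ellipsoid method [14]. For them, the best high-accuracy bound known to us is the $\tilde O(n)$ gradient evaluations of cutting plane methods [15].

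We show that no special structure is needed for a sublinear bound. Put
$$\gamma=\tfrac25\left(1-\tfrac2d\right).$$
For a convex polynomial with linear equality constraints, a unique minimizer and a known lower bound, our algorithm gains each digit in $O(n^\gamma)$ iterations, however degenerate the minimizer is. An iteration uses at most one Hessian and one factorization. Conditioning affects only the length of the start-up, and does so logarithmically. Nonlinear constraints are not covered.

The main new tool is an inequality between Gaussian means of a convex polynomial and of its Hessian (Lemma 3.2). It shows that one matrix update per stage keeps the norm adapted to the level sets. A second tool is a logarithmic bound for random Hessians of convex quartics (Lemma 4.1).

Several ingredients are borrowed. The fixed point equation behind the norm update is that of Gaussian variational approximation [16], and it plays the role that Lewis weights play in [13]. Corrections with a frozen Hessian follow the ideas of [17, 18]. The outer iteration combines momentum with level projections, as in [19], and realizes the known fifth order acceleration [20]. The lower bound adapts the standard chain construction [21].

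Section 2 describes the algorithm and Section 3 proves its rate. Section 4 treats the case in which only derivatives can be evaluated. Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm. For $M\succ0$ we write $\|u\|_M^2=u^TMu$ and $\|g\|_{M^{-1}}^2=g^TM^{-1}g$. The letter $C$ and the constants in $O(\cdot)$ depend only on $d$, and $C$ may change between occurrences. The symbol $\tilde O$ also hides logarithmic factors. Arithmetic and subproblem solves are exact.

## 2. Development of the Algorithm

Consider
$$\underset{x\in\mathbb R^N}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b. \tag{2.1}$$
Let $x_0$ be feasible, and let the $n\ge1$ columns of $Z$ be an orthonormal basis of the null space of $A$. All steps are tangential. We therefore identify the feasible set with $\mathbb R^n$, and $\nabla f$, $\nabla^2f$ denote the reduced gradient and Hessian.

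The algorithm works in stages. Stage $j$ starts from a point $x_j$ and a bound $\Delta_j$ on its optimality gap, and reduces the bound by the factor $3/4$.

At the start of a stage we update the norm. Define
$$G(x,M)=\int_0^1\mathbb E\,\nabla^2f(x+s\xi)\,ds,\qquad \xi\sim N(0,M^{-1}).$$
The update is
$$M_+=\tfrac12M+G(x,M)/\Delta. \tag{2.2}$$
No sampling is needed. By Isserlis' formula, the mean of a monomial takes $O(1)$ operations once $x$ and the covariance $ZM^{-1}Z^T$ are known. Thus $G$ costs as much as a Hessian, up to a constant factor and a few matrix operations.

Within a stage, let $F=f/\Delta_j$. At a point $y$, put $H=\nabla^2F(y)$ and $h_0=0$, and compute
$$h_{i+1}=\arg\min_{\|h\|_M\le r}\ (\nabla F(y+h_i)-Hh_i)^Th+\tfrac12h^THh+\tfrac\sigma3\|h\|_M^3. \tag{2.3}$$
The first solution is a cubic regularization step, and the later ones correct it. The bound $r$ amounts to raising $\sigma$ when the step would be too long. One eigendecomposition of the pencil $(H,M)$ reduces all these subproblems to scalar equations. We stop at the first $i\ge0$ with
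$$\|\nabla F(y+h_{i+1})-\nabla F(y+h_i)-H(h_{i+1}-h_i)\|_{M^{-1}}\le r^3/8. \tag{2.4}$$

A trial point serves one of two purposes. Either it reduces $F$, or its gradient gives a cut onto which an auxiliary point $z$ is projected.

**Algorithm 1: Corrected cubic regularization algorithm**

0. *Initialization.* Given $x_0$, $\Delta_0$ and $\kappa\ge1$, set
$$R=\kappa n^{1/2-1/d},\qquad r=\tfrac14R^{-1/5},\qquad\sigma=\kappa r,\qquad\theta=r^4,$$
and $M_0=\frac12I+G(x_0,I)/\Delta_0$.
1. *Start-up.* For $t=1,2,\dots$, compute $M_t=\frac12M_{t-1}+G(x_0,M_{t-1})/\Delta_0$, until $M_t\succeq2^{1-t}M_0$. Set $M=M_t$ and $j=0$.
2. *Stage $j$.* Replace $M$ by $\frac12M+G(x_j,M)/\Delta_j$. Set $F=f/\Delta_j$, $x=z=x_j$, $\ell=F(x_j)-\frac34$ and $\omega=0$.
3. *Trial point.*
   - 3.1 Set $y=x+\theta(z-x)$.
   - 3.2 If $F(y)>F(x)+1$, set $p=y$.
   - 3.3 Otherwise iterate (2.3) until (2.4) holds, and set $p=y+h_{i+1}$.
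4. *Acceptance.* Let $g=\nabla F(p)$. Stop if $g=0$.
   - 4.1 If $F(p)\le F(x)-\theta/4$, set $x=p$.
   - 4.2 Otherwise set
$$\delta=\frac{F(p)-\ell+g^T(z-p)}{\|g\|_{M^{-1}}},\qquad z\leftarrow z-\delta\frac{M^{-1}g}{\|g\|_{M^{-1}}},\qquad\omega\leftarrow\omega+\delta^2.$$
5. If $F(x)>F(x_j)-\frac14$ and $\omega\le R^2$, go to Step 3. Otherwise set $x_{j+1}=x$ and $\Delta_{j+1}=\frac34\Delta_j$, increase $j$ by one, and go to Step 2.

An *iteration* is one pass through Steps 3–5.

## 3. Convergence Rate

**Assumptions L.**

(L1) $f$ is a polynomial of degree at most $d$, where $d\ge4$ is even. Its reduced Hessian is positive semidefinite at every feasible point.

(L2) Problem (2.1) has a unique minimizer $x_*$, with value $f_*$.

(L3) $\Delta_0>0$ and $f(x_0)-f_*\le\Delta_0$.

Condition (L2) is a normalization when $f$ is bounded below. Indeed, $f$ is then constant along each of its recession directions, and these directions form the kernel of $G(x_0,I)$. On the orthogonal complement the level sets are compact. The minimizer there is unique, since a polynomial that is constant on a segment is constant on its line.

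Under Assumptions L the level sets are bounded. Define
$$D=\max\{\|x-x_*\|:f(x)\le f_*+\Delta_0\},\qquad\chi=\log(2+D^2\|M_0\|).$$
The algorithm does not use these numbers.

In the proofs we place the origin at $x_*$. For the current $\Delta$ we write $P=(f-f_*)/\Delta$, so that $P$ is convex, $P\ge0$ and $P(0)=0$. We repeatedly use the equivalence of all norms on the space of polynomials of degree at most $d$ in one or two variables.

**Lemma 3.1.** *For all $v,w\in\mathbb R^n$ and $t\in\mathbb R$,*
$$P(tw)\le C\max\{1,|t|\}^dP(w),\qquad P(v+w)\le C(P(v)+P(w)), \tag{3.1}$$
$$v^T\nabla^2P(w)v\le C(1+P(v))(1+P(w))^{1-2/d}. \tag{3.2}$$

*Proof.* For $t\in[0,1]$ we have $0\le P(tw)\le P(w)$. The coefficients of $t\mapsto P(tw)$ are therefore bounded by $CP(w)$, which gives the first inequality. The second follows from $2P(v+w)\le P(2v)+P(2w)$.

Let $\tau=(1+P(w))^{1/d}$. By (3.1), $0\le P(w+t\tau v)\le C\tau^d(1+P(v))$ for $|t|\le1$. The second derivative at $t=0$, which is $\tau^2v^T\nabla^2P(w)v$, obeys a bound of the same form. This is (3.2). □

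The next lemma controls a whole Gaussian mean of $P$ by an expression that is linear in the covariance.

**Lemma 3.2.** *Fix $x$, and let $\Psi(\Sigma)=\mathbb EP(x+\xi)-P(x)$ with $\xi\sim N(0,\Sigma)$. If $M\succ0$ and $0\preceq\Sigma\preceq2M^{-1}$, then*
$$\Psi(\Sigma)\le C\operatorname{tr}(\Sigma\,G(x,M))/\Delta.$$

*Proof.* After a linear change of variables, $M=I$. Put $W=\Sigma/2$, so that $0\preceq W\preceq I$. Let $\zeta\sim N(0,I)$ and $H_s=\mathbb E\nabla^2P(x+s\zeta)\succeq0$.

By Isserlis' formula, $\Psi$ is a polynomial of degree at most $d/2$ in the entries of its argument. By Jensen's inequality, it is nondecreasing on the positive semidefinite cone.

The function $B\mapsto\mathbb EP(x+B\zeta)$ is convex on $n\times n$ matrices. Gaussian integration by parts shows that its gradient at $B=sI$ is $sH_s$. For $s,t\in[0,1]$, the gradient inequality between $sI$ and $s(I-tW)$ gives
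$$\Psi(s^2I)-\Psi\big(s^2(I-tW)^2\big)\le ts^2\operatorname{tr}(WH_s).$$
Since $(I-tW)^2\preceq I-tW\preceq I$, monotonicity yields
$$0\le\Psi(s^2I)-\Psi\big(s^2(I-tW)\big)\le\operatorname{tr}(WH_s).$$
Consider the bivariate polynomial $\pi(\alpha,\beta)=\Psi(\alpha I+\beta W)-\Psi(\alpha I)$. Integrating the last inequality gives
$$\int_0^1\!\!\int_0^1|\pi(s^2,-ts^2)|\,dt\,ds\le\operatorname{tr}(W G(x,I))/\Delta.$$
The points $(s^2,-ts^2)$ fill a triangle, so the left side is a norm on bivariate polynomials of degree at most $d/2$. Hence $|\pi(0,2)|$ is at most $C$ times the right side. Finally, $\pi(0,2)=\Psi(\Sigma)$. □

We call $M$ *$\Delta$-admissible* if there are $M'\succ0$ and $x'$ such that
$$f(x')-f_*\le2\Delta,\qquad M\succeq\tfrac12M',\qquad M\succeq G(x',M')/(3\Delta). \tag{3.3}$$
Suppose $f(x)-f_*\le\Delta$. Then every matrix that dominates both $\frac12M'$ and $G(x,M')/(2\Delta)$ is $\Delta$-admissible and $\frac34\Delta$-admissible. In particular, this holds for the output of (2.2), whatever the input matrix.

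**Lemma 3.3.** *There are constants $C_0,C_1\ge1$, depending only on $d$, such that every $\Delta$-admissible $M$ satisfies*
$$P(u)\le C_0\ \text{ if }\|u\|_M\le1,\qquad\mathbb EP(\xi)\le C_0n\ \text{ for }\xi\sim N(0,M^{-1}), \tag{3.4}$$
$$v^TG(x,M)v/\Delta\le C_1n^{1-2/d}\quad\text{if }P(x)\le1\text{ and }P(v)\le1. \tag{3.5}$$

*Proof.* Let $0\preceq\Sigma\preceq M^{-1}$ and $\xi\sim N(0,\Sigma)$. Since $M^{-1}\preceq2M'^{-1}$, Lemma 3.2 and (3.3) give $\mathbb EP(x'+\xi)\le2+C\operatorname{tr}(\Sigma M)$. By (3.1),
$$\mathbb EP(\xi)\le C(1+\operatorname{tr}(\Sigma M)).$$
The choice $\Sigma=M^{-1}$ proves the second part of (3.4).

If $\|u\|_M\le1$, we may choose $\Sigma=uu^T$. Then $\mathbb EP(\zeta u)\le C$ for a standard normal scalar $\zeta$. Since $P(\zeta u)\ge P(u)$ when $\zeta\ge1$, the first part follows.

For $P(x),P(v)\le1$ and $s\in[0,1]$, Lemma 3.1 gives
$$v^T\nabla^2P(x+s\xi)v\le C(1+P(\xi))^{1-2/d}. \tag{3.6}$$
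Taking means, and using Jensen's inequality and (3.4), proves (3.5). □

**Lemma 3.4.** *Step 1 ends after $O(\chi)$ updates. Suppose that $f(x_k)-f_*\le\Delta_k$ for all $k\le j$. Then the matrix $M$ used in stage $j$ is $\Delta_j$-admissible, and*
$$\|v\|_M^2\le4C_1n^{1-2/d}\quad\text{whenever }f(v)-f_*\le\Delta_j. \tag{3.7}$$

*Proof.* Every $M_t$ in Step 1, including $M_0$, is $\Delta_0$-admissible. If $\|u\|_{M_t}\le1$, then (3.4) and convexity give $P(u/C_0)\le1$, so $\|u\|\le C_0D$. Thus $M_t\succeq(C_0D)^{-2}I$, and the test in Step 1 holds once $2^{t-1}\ge C_0^2D^2\|M_0\|$.

We have
$$M_t=2^{-t}M_0+\sum_{k=1}^t2^{k-t}G(x_0,M_{k-1})/\Delta_0.$$
When the test holds, the first term is dominated by $\frac12M_t$. So $M_t$ is dominated by twice the sum, and (3.5) proves (3.7) for $M_t$ and $\Delta_0$.

In each Step 2, both the input and the output are $\Delta_j$-admissible. The sets $\{f-f_*\le\Delta_j\}$ decrease with $j$. By induction and (3.5), the output satisfies $\|v\|_M^2\le(2C_1+C_1)n^{1-2/d}$ on the current set. □

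For the next three lemmas, fix a stage that satisfies the hypothesis of Lemma 3.4, and choose linear coordinates in which $M=I$. The functions $F$ and $P$ differ by a constant.

**Lemma 3.5.** *There is $L\ge1$, depending only on $d$, such that $\|\nabla P(y)\|\le L(1+P(y))$ for all $y$. Moreover, if $P(y)\le2$ and $\|h\|\le\frac14$, then $0\preceq\nabla^2P(y+h)\preceq LI$ and*
$$\pm\big(\nabla^2P(y+h)-\nabla^2P(y)\big)\preceq\tfrac14\nabla^2P(y)+\tfrac52L\|h\|^2I. \tag{3.8}$$

*Proof.* Let $u,u'$ be unit vectors. By (3.1) and (3.4), the polynomial $(s,t)\mapsto P(y+su+tu')$ lies between $0$ and $C(1+P(y))$ on $[-1,1]^2$. All its partial derivatives obey a bound of the same form there. This proves the first two claims.

If $P(y)\le2$, it also shows that $q(t)=u^T\nabla^2P(y+tu')u$ satisfies $|q''|\le L$ on $[-1,1]$, for a suitable $L$. For $0\le t\le\frac14$, the inequalities $q(\pm4t)\ge0$ give $t|q'(0)|\le\frac14q(0)+2Lt^2$. Hence $|q(t)-q(0)|\le\frac14q(0)+\frac52Lt^2$, which is (3.8). □

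From now on, $\kappa$ is a constant depending only on $d$, with $\kappa\ge\max\{20L,2\sqrt{C_1}\}$.

**Lemma 3.6.** *Step 3.3 ends after $O(\log(2n))$ subproblems. Its output $p=y+h$ satisfies*
$$\nabla F(p)=-\lambda h+e,\qquad\|e\|\le r^3/8,\qquad\lambda\ge0, \tag{3.9}$$
*where $\lambda=\sigma\|h\|$ if $\|h\|<r$.*

*Proof.* The optimality conditions of (2.3) give (3.9), with $e$ the vector in (2.4). It remains to count the subproblems.

In Step 3.3 we have $P(y)\le P(x)+1\le2$. Put
$$\varphi(h)=F(y+h)-\tfrac12h^THh,\qquad\rho(h)=\tfrac12h^THh+\tfrac\sigma3\|h\|^3.$$
Since $r\le\frac14$ and $\sigma\ge20Lr$, inequality (3.8) gives
$$\pm\nabla^2\varphi(h)\preceq\tfrac14\big(H+\tfrac\sigma2\|h\|I\big)\quad\text{for }\|h\|\le r. \tag{3.10}$$
Define
$$a_i=h_{i+1}-h_i,\qquad\tau_i=\|h_i\|+\|h_{i+1}\|,\qquad Q_i=H+\tfrac\sigma2\tau_iI,\qquad\beta_i=a_i^TQ_ia_i.$$
The inequality $(\|u\|u-\|v\|v)^T(u-v)\ge\frac12(\|u\|+\|v\|)\|u-v\|^2$ shows that $\beta_i\le(\nabla\rho(h_{i+1})-\nabla\rho(h_i))^Ta_i$.

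For $i\ge1$, add the variational inequalities satisfied by $h_i$ and $h_{i+1}$, and apply (3.10) on the segment $[h_{i-1},h_i]$. This gives
$$\beta_i\le-(\nabla\varphi(h_i)-\nabla\varphi(h_{i-1}))^Ta_i\le\tfrac18\big(\beta_{i-1}+a_i^TQ_{i-1}a_i\big).$$
If $\tau_{i-1}\le3\tau_i$, then $a_i^TQ_{i-1}a_i\le3\beta_i$. Otherwise
$$\|a_{i-1}\|\ge\tau_{i-1}-2\|h_i\|>\tau_i\ge\|a_i\|,$$
and then $a_i^TQ_{i-1}a_i\le\beta_i+\beta_{i-1}$. In both cases $8\beta_i\le3\beta_i+2\beta_{i-1}$, so $\beta_i\le\frac25\beta_{i-1}$.

Since $\beta_0\le Lr^2+\sigma r^3/2$ and $\|a_i\|\le\tau_i$, we obtain $\|a_i\|^3\le2\beta_i/\sigma\le(2/5)^i$. The left side of (2.4) is at most $L\|a_i\|$. So (2.4) holds after $O(\log(L/r))=O(\log(2n))$ subproblems. □

**Lemma 3.7.** *The stage ends after $O(n^\gamma)$ iterations. Unless the algorithm stops at $x_*$, we have $f(x_{j+1})-f_*\le\Delta_{j+1}$.*

*Proof.* Step 4.1 is executed at most $\lceil1/\theta\rceil$ times. We claim that each execution of Step 4.2 has
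$$\delta\ge\frac1{9\kappa r^3}. \tag{3.11}$$
Let $h=p-y$, and let $\nu$ be the numerator of $\delta$. We have
$$z-p=(\theta^{-1}-1)(p-x)-\theta^{-1}h.$$
Convexity gives $g^T(p-x)\ge F(p)-F(x)$, and $F(x)-\ell>\frac12$ while the stage runs. Therefore
$$\nu\ge\tfrac12+\theta^{-1}\big(F(p)-F(x)-g^Th\big). \tag{3.12}$$

*Case 1: $p$ comes from Step 3.2.* Here $h=0$ and $t:=F(p)-F(x)>1$. Thus $\nu\ge t/\theta$, while Lemma 3.5 gives $\|g\|\le L(2+t)\le3Lt$. Hence $\delta\ge1/(3Lr^4)$, which implies (3.11).

*Case 2: $p$ comes from Step 3.3.* Since the test in Step 4.1 failed, (3.9) and (3.12) give
$$\nu\ge\tfrac18+\lambda\|h\|^2/r^4,\qquad\|g\|\le\lambda\|h\|+r^3/8.$$
If $\|h\|=r$, then $\nu\ge r^{-3}\|g\|$. If $\|h\|<r$, then $\|g\|\le(\kappa+\frac18)r^3$. Both imply (3.11).

So Step 4.2 is executed at most $81\kappa^2r^6R^2+1$ times. Both $1/\theta$ and $r^6R^2$ are $O(R^{4/5})=O(n^\gamma)$.

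If the stage ends with $F(x)\le F(x_j)-\frac14$, then $P(x)\le\frac34$, as required. Otherwise it ends with $\omega>R^2$. Suppose in that case that $F(x_*)\le\ell$. Then $x_*$ lies in every halfspace $\{w:F(p)+g^T(w-p)\le\ell\}$. Step 4.2 projects $z$ onto this halfspace, so it reduces $\|z-x_*\|^2$ by at least $\delta^2$. By (3.7), $\omega\le\|x_j-x_*\|^2\le R^2$, a contradiction. Hence $F(x_*)>\ell$, and $P(x)\le P(x_j)<\frac34$. □

**Theorem 3.8.** *Let Assumptions L hold, and choose $\kappa=\kappa(d)$ as above. The start-up of Algorithm 1 takes $O(\chi)$ matrix updates. The algorithm then either stops at $x_*$ or generates points satisfying*
$$f(x_j)-f_*\le(3/4)^j\Delta_0,\qquad\|x_j-x_*\|\le CD\,(3/4)^{j/d}.$$
*Each stage takes one matrix update and $O(n^\gamma)$ iterations. Thus, for $0<\varepsilon\le\frac12$, a feasible point with $f-f_*\le\varepsilon\Delta_0$ is found with*
$$O\big(\chi+n^{\frac25(1-2/d)}\log(1/\varepsilon)\big)$$
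*evaluations of $\nabla^2f$ or $G$ and matrix factorizations. The number of cubic subproblems, function values and gradients is $O(n^\gamma\log(2n)\log(1/\varepsilon))$.*

*Proof.* The bound on $f(x_j)$ and the counts follow by induction from Lemmas 3.4, 3.6 and 3.7.

For the distance, take $\Delta=\Delta_0$ and suppose $x_j\ne0$. Let $t=(CP(x_j))^{-1/d}$, with $C$ from (3.1). If $t\ge1$, then $P(tx_j)\le1$ by (3.1). If $t<1$, the same holds by convexity. Hence $\|x_j\|\le D/t$. □

For a dense unconstrained quartic, a gradient, a Hessian and $G$ each cost $O(n^4)$ operations. The total cost is then $\tilde O(n^{21/5})$, compared with $\tilde O(n^5)$ for cutting plane methods.

## 4. Evaluation Complexity

Suppose now that $f$ is accessible only through its values, gradients and Hessians. In Step 0 we assume that $M_0\succ0$ is given, with
$$G(x_0,M_0)\preceq\Delta_0M_0. \tag{4.1}$$
Every sufficiently large multiple of $I$ qualifies, and (4.1) makes $M_0$ $\Delta_0$-admissible.

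Fix $\eta\in(0,1)$. In the $i$th matrix update, counting Steps 1 and 2 together, we replace $G(x,M)$ by
$$\hat G=\frac1S\sum_{k=1}^S\nabla^2f(x+s_k\xi_k),\qquad S=\lceil\kappa Vq^d\rceil,\qquad q=\log(8ni^2/\eta).$$
Here the $s_k$ are uniform on $[0,1]$, the $\xi_k$ are $N(0,M^{-1})$, and all are independent. We set $V=1+\log n$ if $d=4$, and $V=n^{1-2/d}$ otherwise.

We use three published facts.

- **(F1)** Let $Y$ be a polynomial of degree at most $d$ in jointly Gaussian variables, with values in a normed space. Then $(\mathbb E\|Y\|^q)^{1/q}\le Cq^{d/2}\,\mathbb E\|Y\|$ for $q\ge2$ [22, Section 3.2].
- **(F2)** For symmetric $n\times n$ matrices $B_k$ and independent standard normal $\zeta_k$, we have $\mathbb E\|\sum\zeta_kB_k\|\le(2\log(2n)\|\sum B_k^2\|)^{1/2}$ [23, Theorem 4.1.1].
- **(F3)** For independent copies $X_1,\dots,X_S$ of a random $n\times n$ matrix $X\succeq0$, and $t>0$, we have $\Pr\{\lambda_{\min}(\sum X_k)\le a\}\le ne^{ta}\|\mathbb Ee^{-tX}\|^S$ [23, Theorem 3.6.1].

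**Lemma 4.1.** *Let $M$ be $\Delta$-admissible and $P(x)\le1$. In coordinates with $M=I$,*
$$\mathbb E\|\nabla^2P(x+s\xi)\|^2\le CV^2\qquad(0\le s\le1,\ \xi\sim N(0,I)).$$

*Proof.* By Lemma 3.1 and (3.4), $\|\nabla^2P(x+s\xi)\|\le C(1+P(\xi))^{1-2/d}$. By (F1) and (3.4), $\mathbb E(1+P(\xi))^2\le Cn^2$. This settles the case $d>4$.

Let $d=4$, and let $\mathcal T$ be the constant fourth derivative of $P$. Write $\mathcal T[u,v]$ for the matrix obtained by fixing two arguments. We have
$$\nabla^2P(x+u)+\nabla^2P(x-u)=2\nabla^2P(x)+\mathcal T[u,u].$$
Scaling $u$ shows that $\mathcal T[u,u]\succeq0$. The identity also gives $\|\nabla^2P(x+s\xi)\|\le C+\|\mathcal T[\xi,\xi]\|$. By (F1), it suffices to show that $\mu:=\mathbb E\|\mathcal T[\xi,\xi]\|\le CV$.

Put $\bar{\mathcal T}=\mathbb E\mathcal T[\xi,\xi]$. With $x',M'$ as in (3.3) and $\xi'\sim N(0,M'^{-1})$,
$$G(x',M')/\Delta=\nabla^2P(x')+\tfrac16\mathbb E\mathcal T[\xi',\xi'].$$
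The last mean is linear and monotone in the covariance, and $I\preceq2M'^{-1}$. Hence $\bar{\mathcal T}\preceq36I$.

Let $\zeta$ be an independent copy of $\xi$. Jensen's inequality and the rotation $(\xi,\zeta)\mapsto(\xi+\zeta,\xi-\zeta)/\sqrt2$ give
$$\mu\le36+\mathbb E\|\mathcal T[\xi,\xi]-\mathcal T[\zeta,\zeta]\|=36+2\,\mathbb E\|\mathcal T[\xi,\zeta]\|.$$
Fix $\xi$ and a unit vector $u$. Let $e_k$ be the coordinate vectors, and let $w_k$ be orthonormal eigenvectors of $\mathcal T[\xi,u]$. By the symmetry of $\mathcal T$, and the Cauchy–Schwarz inequality for the semidefinite forms $\mathcal T[w_k,w_k]$,
$$\begin{aligned}u^T\sum_k\mathcal T[\xi,e_k]^2u&=\|\mathcal T[\xi,u]\|_F^2=\sum_k\mathcal T[\xi,u,w_k,w_k]^2\\&\le\sum_k\mathcal T[\xi,\xi,w_k,w_k]\,\mathcal T[u,u,w_k,w_k]\le\|\mathcal T[\xi,\xi]\|\,u^T\bar{\mathcal T}u.\end{aligned}$$
Applying (F2) conditionally on $\xi$ yields $\mu\le36+12\sqrt{2\mu\log(2n)}$. Therefore $\mu\le CV$. □

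**Theorem 4.2.** *Let Assumptions L and (4.1) hold, and let $\kappa=\kappa(d)$ be sufficiently large. With probability at least $1-\eta$, the following holds for every $0<\varepsilon\le\frac12$. The sampled algorithm reaches $f-f_*\le\varepsilon\Delta_0$ after*
$$O\Big(\Lambda\big(n^\gamma\log(2n)+V\log^d(2n\Lambda/\eta)\big)\Big),\qquad\Lambda=\chi+\log(1/\varepsilon),$$
*evaluations of $f$, $\nabla f$ and $\nabla^2f$. This is $\tilde O(n^{1/5})$ for $d=4$ and $\tilde O(n^{1-2/d})$ for $d>4$.*

*Proof.* Consider an update with $\Delta$-admissible input $M$ and $P(x)\le1$, and condition on the past. We show that, except with probability $2ne^{-q}$, both of the following hold:

(a) $\frac12M+\hat G/\Delta\succeq G(x,M)/(2\Delta)$;

(b) (3.5) holds for $\hat G$, with a larger $C_1$ that does not depend on $\kappa$.

For (a), put $W=\frac12M+G(x,M)/\Delta$ and
$$X=W^{-1/2}\big(\tfrac12M+\nabla^2P(x+s\xi)\big)W^{-1/2}.$$
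Then $X\succeq0$ and $\mathbb EX=I$. Since $W\succeq\frac12M$, Lemma 4.1 gives $\mathbb E\|X\|^2\le CV^2$.

For a unit vector $u$, the conditional mean of $u^TXu$ given $s$ is a nonnegative polynomial in $s$ with integral one. It is therefore at most $C$ on $[0,1]$, and (F1) gives $\mathbb E(u^TXu)^2\le C$. As $u^TX^2u\le\|X\|\,u^TXu$, the Cauchy–Schwarz inequality yields $\mathbb EX^2\preceq C_2VI$, where $C_2$ depends only on $d$.

From $e^{-tX}\preceq I-tX+t^2X^2/2$ we get $\|\mathbb Ee^{-tX}\|\le\exp(-t+C_2Vt^2/2)$. Apply (F3) with $a=S/2$ and $t=1/(2C_2V)$. It shows that $\frac12M+\hat G/\Delta\succeq\frac12W$, except with probability $n\exp(-S/(8C_2V))\le ne^{-q}$.

For (b), let $Y=S^{-1}\sum_kP(\xi_k)-\mathbb EP(\xi)$. Independence, (3.4) and (F1) give $\mathbb E|Y|\le Cn/\sqrt S$. Applying (F1) to $Y$,
$$(\mathbb E|Y|^q)^{1/q}\le Cq^{d/2}n/\sqrt S\le n/e$$
for large $\kappa$. So $|Y|\le n$, except with probability $e^{-q}$. Averaging (3.6) over the samples now gives (b), for all $v$ at once.

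The failure probabilities sum to at most $\sum_i\eta/(4i^2)<\eta$. The proof of Lemma 3.4 uses only (a), (b) and the form of the update. The later lemmas use only the conclusions of Lemma 3.4. Hence the stage bounds of Theorem 3.8 remain valid, and there are $O(\Lambda)$ updates. Adding their sample sizes completes the proof. □

Randomization cannot be removed from Theorem 4.2.

**Proposition 4.3.** *Let $n\ge2$. Consider any deterministic method that accesses $f$ through its derivatives of order at most three, at one point per query. There is a convex quartic on $\mathbb R^n$, with a unique minimizer and $f(0)-f_*=1$, such that $f-f_*\ge8n^{-3}$ at each of the first $\lfloor n/2\rfloor$ query points.*

*Proof.* Let $m=\lfloor n/2\rfloor$. For an orthonormal basis $u_1,\dots,u_m,w_1,\dots,w_{n-m}$, put
$$f(x)=(1-u_1^Tx)^4+\sum_{k<m}(u_k^Tx-u_{k+1}^Tx)^4+\sum_k(w_k^Tx)^4.$$
The unique minimizer is $\sum_ku_k$, and $f_*=0$.

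We choose the basis as the queries arrive. At query $j\le m$, first add one vector $w_k$, if necessary, so that the query point lies in the span of the chosen vectors. Then add $u_j$. At most $2m\le n$ vectors are used, and we complete the basis at the end.

The $j$th query point is orthogonal to $u_j$ and to all later vectors. Every term that involves a later vector therefore vanishes there, together with its first three derivatives. So the answers are consistent with the final $f$.

At that point, the first $j$ terms of the chain are fourth powers of numbers that sum to one. Hence $f\ge j^{-3}\ge8n^{-3}$. □

For these instances, with $x_0=0$ and $\Delta_0=1$, we have $D=O(n^{3/2})$, and a constant multiple of $I$ satisfies (4.1). Thus $\Lambda=O(\log n)$ at $\varepsilon=n^{-3}$, and the sampled algorithm needs only $\tilde O(n^{1/5})$ evaluations.

## 5. Conclusion

For polynomial objectives with linear equality constraints and a known lower bound, semidefiniteness of the reduced Hessian on the feasible set suffices for global linear convergence of a corrected cubic regularization method. After the start-up, each digit costs $O(n^\gamma)$ factorizations, where $\gamma<2/5$ and the constant depends only on the degree. With derivative evaluations alone, a bound sublinear in $n$ is attainable, but only by randomized methods.

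These results are theoretical. We have not optimized the dependence on $d$, analyzed rounding errors or run numerical experiments. Three questions remain open: whether the exponent for $d\ge6$ can match that of $\ell_d$ regression, whether the logarithmic bound of Lemma 4.1 extends to higher degrees, and whether nonlinear constraints can be included.
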